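# The Anchored Dimension Determines Whether the Bayes Error Can Be Estimated: An Exact Law for Every Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-error proxy computed from a model's probabilities can be moved to any value in $(0,\frac12)$ by temperature scaling, and without assumptions labeled data do not repair this at any uniform rate. We determine which assumptions on the posterior do suffice. To an arbitrary class of binary posteriors we attach a scale-sensitive *anchored dimension* $D(\gamma)$. When the input distribution is unrestricted, the minimax error of Bayes-error estimation converges to exactly $\frac12\sup\{\gamma:D(\gamma)=\infty\}$. The sample size needed at scale $\gamma$ lies between $\sqrt{D(\gamma)}$ and $\tilde O(D(\gamma))$, and both exponents are attained. For every class closed under temperature scaling, the Bayes error can be estimated if and only if it can be achieved by a learner. Estimation then saves at most a square root in sample size, which is sharp. For every convex class we obtain the minimax rate up to logarithmic factors. Finally, we find the exact limit for any number of classes, any continuous functional of the posterior, and any continuous labeling channel with finitely many outputs.

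## 1 Introduction

The Bayes error tells us how much room a classifier has left to improve. We would like to know it without first building an optimal classifier. Ishida et al. [1] showed that this is easy when the true posterior $\eta(x)$ is observed, since one can average $\min\{\eta,1-\eta\}$. Ushio et al. [2] allowed an unknown increasing distortion of $\eta$, and showed that calibration alone is not enough. Khandale [3] observed that temperature scaling takes the plug-in proxy of a fixed classifier through all of $(0,\frac12)$.

So a useful estimate must rest on some knowledge of the posterior, and by a theorem of Antos, Devroye and Györfi [4] there is no rate of convergence without such knowledge. This leaves a basic question. *What must be known about the posterior for the Bayes error to be estimable, and when is estimating it easier than achieving it?*

We express prior knowledge as a class $\mathcal F$ containing $\eta$. It may be a smoothness class, the monotone recalibrations of a given score, or all networks of some architecture at all temperatures. For learning, questions of this form are settled by shattering dimensions. The usual dimensions fail here: the class of all deterministic labelings shatters everything, yet its Bayes error is known to be zero.

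The correct obstruction has two parts. The class must oscillate freely across the decision boundary, and one of its members, the *anchor*, must pass strictly through the oscillation. We prove that there is no other obstruction.

**Contributions.**

- **A characterization for every class** (Theorem 1, Corollary 1). The anchored dimension gives the exact limiting minimax error. It gives the sample size up to a square, and this gap is unavoidable.
- **Estimation versus learning** (Theorem 2, Corollary 2). If the temperature is unknown, the limiting estimation error is exactly half the limiting excess risk. An estimator using $n$ examples implies a learner using $\tilde O(n^2)$.
- **Rates for all convex classes** (Theorem 3). Here estimation and learning have the same rate up to logarithms.
- **A limit law for general channels** (Theorem 4). It covers multi-class problems, conditional entropy, repeated annotation and distorted votes.

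## 2 Setup

Let $\mathcal F$ be a nonempty class of functions $\mathcal X\to[0,1]$. We observe $n\ge2$ independent examples with $X\sim\mu$ and $Y\mid X\sim\mathrm{Ber}(\eta(X))$, where $\eta\in\mathcal F$ and $\mu$ is arbitrary. The Bayes error is
$$\beta(\mu,\eta)=\mathbb E\,\varphi(\eta(X)),\qquad \varphi(z)=\min\{z,1-z\}.$$
The minimax risks of estimation and of learning are
$$R_n=\inf_{\hat\beta}\ \sup_{\mu,\ \eta\in\mathcal F}\mathbb E|\hat\beta-\beta|,\qquad \mathcal E_n=\inf_{\hat h}\ \sup_{\mu,\ \eta\in\mathcal F}\big(\mathbb P(\hat h(X)\ne Y)-\beta\big).$$
Procedures may be randomized. We follow the usual convention that selections made from $\mathcal F$ are measurable in the inputs, which is automatic for countable $\mathcal X$. The letters $c,C$ denote positive absolute constants, and $\sigma$ is the logistic function.

For $0\le a<b\le1$, let $L_{ab}$ be the affine function that agrees with $\varphi$ at $a$ and $b$. Its slope lies in $[-1,1]$. Define the *gap*
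$$G_{ab}=\varphi-L_{ab}.$$
The gap is $2$-Lipschitz, at most $\frac12$, nonnegative on $[a,b]$, and nonpositive outside $(a,b)$. It is nondecreasing up to $\frac12$ and nonincreasing afterwards.

A class *shatters* a finite set $S$ *at levels* $(a,b)$ if, for each $S'\subseteq S$, some member is at least $b$ on $S'$ and at most $a$ on $S\setminus S'$. We regard vectors as functions of their index.

## 3 An exact law for Bayes-error estimation

The proofs are in Appendix A.

**Definition 1 (Anchored dimension).** For $\gamma>0$, let $D(\gamma)$ be the supremum of $|S|$ over finite $S\subseteq\mathcal X$ for which there are levels $a<b$ and an anchor $g\in\mathcal F$ such that

1. $\mathcal F$ shatters $S$ at levels $(a,b)$, and
2. $G_{ab}(g(x))\ge\gamma$ for every $x\in S$.

Define $D^\circ(\gamma)$ in the same way with $g\equiv\frac12$, whether or not this function belongs to $\mathcal F$.

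The quantity $D^\circ$ is a version of the ordinary margin dimension, and $D\le D^\circ$. Our upper bounds rest on the following lemma. It replaces $\varphi$ by a small family of affine functions, whose values can be estimated without bias from single labels.

**Lemma 1 (Affine cover).** *Let $V\subseteq[0,1]^n$ and $\delta=1/m$, where $m$ is a positive integer. For each pair $a<b$ in $\{0,\delta,\dots,1\}$, let $I_{ab}\subseteq[n]$ have no subset of size greater than $k$ that $V$ shatters at levels $(a,b)$. Then there is a family $\mathcal A$ of tuples $(A_1,\dots,A_n)$ of affine functions, with $\log|\mathcal A|\le Ck\delta^{-2}\log^2n$, such that:*

1. *each $A_i$ is $z$, or $1-z$, or some $L_{ab}$ with $i\notin I_{ab}$;*
2. *for each $v\in V$, some tuple satisfies $A_i(v_i)\le\varphi(v_i)+2\delta$ for all $i$.*

**Theorem 1 (Main theorem).** *For every class $\mathcal F$, every $\gamma>0$ and every $n\ge2$,*
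$$\frac\gamma2-\frac{2n}{\gamma\sqrt{D(\gamma)}}\ \le\ R_n\ \le\ \frac\gamma2+C\left(\frac{(D(\gamma)+1)\log^2n}{n}\right)^{1/5}.$$

Here $1/\infty=0$ and $1/0=\infty$. The two bounds have the same leading term, so they determine the limit.

**Corollary 1 (Exact limit).** *With $\sup\emptyset=0$,*
$$\lim_{n\to\infty}R_n=\tfrac12\sup\{\gamma:D(\gamma)=\infty\}.$$
*In particular, the Bayes error has a uniformly consistent estimator on $\mathcal F$ if and only if $D(\gamma)<\infty$ for every $\gamma>0$.*

The same arguments give the corresponding law for learning, where the anchor plays no role.

**Theorem 2 (Learning).** *For every class $\mathcal F$, every $\gamma>0$ and every $n\ge2$,*
$$\gamma-\frac{6(n+1)}{\gamma\sqrt{D^\circ(\gamma)}}\ \le\ \mathcal E_n\ \le\ \gamma+C\left(\frac{(D^\circ(\gamma)+1)\log^2n}{n}\right)^{1/4}.$$

Raising the temperature sends every prediction to $\frac12$. An unknown temperature therefore supplies anchors everywhere, and the two problems merge.

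**Corollary 2 (Unknown temperature).** *Let $\mathcal F=\{\sigma(\ell/T):\ell\in\mathcal L,\ T>0\}$, where $\mathcal L$ is any nonempty class of real-valued logits. Then $\lim R_n=\frac12\lim\mathcal E_n$, and for all $n,N\ge2$,*
$$\mathcal E_N\le2R_n+C\left(\frac{n^2\log^2N}{N}\right)^{1/8}.$$

The limit identity shows that the factor $2$ is optimal. The square is optimal as well.

**Proposition 1 (Sharpness).** *Take $\mathcal X=[d]$ and $\mathcal L=\{\pm1\}^d$ in Corollary 2. Then $D(\gamma)=d$ for all $\gamma<\frac12$, and $R_n\le C(\sqrt d/n)^{1/4}$. On the other hand, $\mathcal E_n\ge\frac14$ for $n\le d/2$.*

So the $\sqrt D$ end of Theorem 1 is attained. The linear end is attained, up to logarithms, by the class of all posteriors on $d$ points. With balanced labels, estimating $\beta$ on that class amounts to estimating a total variation distance, which takes $\Omega(d/\log d)$ samples at small constant accuracy [5, 6].

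Closure under ensembling removes the polynomial saving in the rate.

**Theorem 3 (Convex classes).** *Suppose that $\mathcal F$ is convex, or that $\mathcal F=\sigma\circ\mathcal L$ with $\mathcal L$ convex. Put $\rho_n=\sup_{\gamma>0}\min\{\gamma,\sqrt{D^\circ(\gamma)/n}\}$. Then*
$$R_n\ge\frac{c\rho_n}{\log n},\qquad \max\{R_n,\mathcal E_n\}\le C\big(\rho_n\log n+n^{-1/2}\big).$$

In the other direction, $R_{2n}\le\mathcal E_n+n^{-1/2}$ holds for every class, by testing a learned classifier on held-out data.

We now allow a general labeling channel. Let $\mathcal F$ consist of maps from $\mathcal X$ to a compact metric space $Z$, such as the simplex of $K$-class posteriors. Let $\varphi:Z\to[0,1]$ be any continuous function, and let $\psi$ be a continuous map from $Z$ to distributions on a finite set $\mathcal O$. We observe pairs $(X,O)$ with $O\mid X\sim\psi(\eta(X))$, and $R_n$ is the minimax error for estimating $\mathbb E\varphi(\eta(X))$. An unknown channel parameter with compact range, such as the annotators' temperature, can be included as a coordinate of $Z$.

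**Definition 2 (Ambiguity).** Nonempty finite sets $A,B\subseteq Z$ are *jointly realized* if, for every $k$ and $\delta>0$, there are inputs $x_1,\dots,x_k$, not necessarily distinct, on which each pattern in $A^k\cup B^k$ is matched coordinatewise to within $\delta$ by a member of $\mathcal F$. Let
$$\Gamma=\sup\{\mathbb E_\alpha\varphi-\mathbb E_{\alpha'}\varphi:\ \mathbb E_\alpha\psi=\mathbb E_{\alpha'}\psi\},$$
where $\alpha$ and $\alpha'$ range over distributions on $A$ and $B$, for all jointly realized $A,B$.

**Theorem 4 (General channels).** *For every $\mathcal F$, $\varphi$ and $\psi$ as above, $R_n\ge\Gamma/2$ for all $n$, and $R_n\to\Gamma/2$.*

## 4 Examples

**Estimation without learning.** On $[0,1]$, let $\eta$ equal $1$ on an unknown interval and take arbitrary values in $\{0.2,0.8\}$ elsewhere. Then $D^\circ(0.3)=\infty$, so $\mathcal E_n\ge0.3$ for all $n$. An anchor must lie strictly between the two levels, which forces $b>0.8$. Since $\{\eta\ge b\}$ is then an interval, $D(\gamma)\le2$. Hence $R_n\to0$, although $\beta$ ranges over $[0,0.2]$.

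**A small change destroys estimability.** Replace the value $1$ in that example by $0.7$. This value is an anchor for the levels $(0.2,0.8)$ with gap $0.1$, and no larger gap is available. Corollary 1 gives $R_n\to0.05$.

**Kernel and smoothness models.** For logits $\langle w,x\rangle$ with $w,x$ in the unit ball of an infinite-dimensional Hilbert space, the standard margin bounds give $D^\circ(\gamma)\asymp\gamma^{-2}$ for small $\gamma$. Theorem 3 gives $R_n=\tilde\Theta(n^{-1/4})$. For $s$-Hölder posteriors on $[0,1]^p$ it gives $\tilde\Theta(n^{-s/(2s+p)})$, the exponent familiar from $L_1$-norm estimation [7].

**Repeated annotation.** With $m$ independent binary votes per input, the constraint in Definition 2 says that the first $m$ moments agree. For the class of all posteriors on an infinite domain, classical duality identifies $\Gamma/2$ with the error of best uniform approximation of $\varphi$ by polynomials of degree $m$. Theorem 4 says how any restriction on the posterior changes this value.

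**Three classes behave differently.** On an infinite domain, let each input have logits $(1,0,-1)$ or $(0,1,-1)$, with a common unknown temperature. The frequency of the third label determines the Bayes error continuously, but the Bayes classifier cannot be learned uniformly. Thus Corollary 2 is specific to binary tasks.

## 5 Related work

The soft-label literature [1, 2, 3] studies particular sources of probabilities, and [4] treats the unrestricted model. Sharp rates for closely related nonsmooth functionals are known in specific models [5, 6, 7, 8]. The lower bound in Theorem 3 uses the moment-matching method of [7, 8]. Le Cam and Schwartz [9] gave an abstract topological criterion for consistent estimation, and Polyanskiy and Wu [10] characterized rates for linear functionals over convex sets of mixing distributions. To our knowledge, neither a combinatorial criterion nor the exact limiting risk was known for the Bayes error over an arbitrary class.

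Kong and Valiant [11] showed in Gaussian linear and logistic models that the optimal error can be estimated from far fewer samples than learning needs. Corollary 2 bounds such savings when the input distribution is unrestricted. Blais, Ferreira Pinto and Harms [12] relate distribution-free testing to VC-type dimensions. Vadhan [13] and Kothari and Livni [14] convert refutation algorithms into efficient learners, with cubic sample overhead in [14]. These three works concern Boolean concepts in realizable or agnostic settings. Our estimators need only be correct on the given class of posteriors.

Scale-sensitive dimensions come from Kearns and Schapire [15] and Alon et al. [16], and the qualitative content of Theorem 2 belongs to that tradition. Lemma 1 builds on the disambiguation lemma of Alon, Hanneke, Holzman and Moran [17]. The proof of Theorem 4 uses the pinning argument of Montanari [18] and Raghavendra and Tan [19].

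## 6 Discussion and conclusion

A model determines its Bayes error from labeled data exactly when it cannot imitate one of its own members by oscillating across the decision boundary on arbitrarily large sets. This gives the temperature effect of [3] a consequence for all estimators. If a binary model's confidence scale is unknown, a uniformly consistent estimate of the Bayes error exists only when an optimal classifier can be learned.

The results have limits. They are uniform over input distributions, and restricting that distribution can make estimation easier. The estimators in Theorems 1 and 4 come from a minimax argument and are not claimed to be efficient. The powers of $D$ in the sample-size bounds are optimal, but we do not claim this for the outer exponents $1/5$, $1/4$ and $1/8$. Theorem 4 gives no rate.

## A Proofs

We use three known tools.

**(T1) Two priors.** Suppose two priors on $(\mu,\eta)$ give sample laws $Q_0,Q_1$, and all their target values lie in an interval of length $w$. Then
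$$2R_n\ge\mathbb E_0\beta-\mathbb E_1\beta-w\,\mathrm{TV}(Q_0,Q_1).$$
To see this, clip $\hat\beta$ to the interval and add $\mathbb E_0(\beta-\hat\beta)$ to $\mathbb E_1(\hat\beta-\beta)$.

**(T2) Reduction to a known prior.** Given the inputs, put
$$V=\{(\eta(x_i))_{i\le n}:\eta\in\mathcal F\},\qquad\beta_n(v)=\frac1n\sum_i\varphi(v_i).$$
Suppose that for all inputs and every finitely supported prior on $V$, some function of the labels estimates $\beta_n(v)$ with average absolute error at most $r$. Then $R_n\le r+n^{-1/2}$.

Indeed, the $[0,1]$-valued functions on the finite set of label vectors form a compact convex set. The error is convex and continuous in the function and linear in the prior. The minimax theorem gives one function with error at most $r$ at every $v\in V$. Finally, $\mathbb E|\beta_n-\beta|\le n^{-1/2}$.

**(T3) Disambiguation [17].** Suppose $V\subseteq[0,1]^n$ shatters at levels $(a,b)$ no subset of $I\subseteq[n]$ of size greater than $k$. Then one can assign to each $v\in V$ a string in $\{0,1\}^I$, equal to $1$ where $v_i\ge b$ and to $0$ where $v_i\le a$, using at most $(n+1)^{k\log_2(n+1)}$ different strings.

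We recall the proof. For $U\subseteq V$, let $s(U)$ count the subsets of $I$ that $U$ shatters. Start with $U=V$ and scan $I$ in order. At index $i$, let $U_0=\{u\in U:u_i\le a\}$ and $U_1=\{u\in U:u_i\ge b\}$. A set shattered by either part omits $i$, and if both parts shatter $S$ then $U$ shatters $S\cup\{i\}$. Hence $s(U_0)+s(U_1)\le s(U)$.

Let $j$ maximize $s(U_j)$, with a fixed tie rule. If $v\in U_{1-j}$, write $1-j$ and replace $U$ by $U_{1-j}$. Otherwise write $j$. Each replacement at least halves $s(U)$, which starts at most at $(n+1)^k$ and stays at least $1$. So there are at most $k\log_2(n+1)$ replacements, and their positions determine the string.

### Proof of Lemma 1

Apply (T3) to each of the at most $m^2$ pairs $(a,b)$, with $I=I_{ab}$. Partition $V$ into cells according to the resulting list of strings. The logarithm of the number of cells is at most $Ckm^2\log^2n$. We define one tuple for each cell.

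Fix a cell and an index $i$. Let $a$ be the smallest grid point such that some member has $v_i\le a$. Let $b$ be the largest grid point such that some member has $v_i\ge b$. Every member then has $a-\delta\le v_i\le b+\delta$.

If $a<b$, then $i\notin I_{ab}$, since otherwise two members would have different strings. Set $A_i=L_{ab}$. This function is at most $\varphi$ on $[a,b]$, and hence at most $\varphi+2\delta$ within distance $\delta$ of that interval.

If $a\ge b$, every member has $|v_i-a|\le\delta$. Let $A_i$ be whichever of $z$ and $1-z$ agrees with $\varphi$ at $a$. Again $A_i(v_i)\le\varphi(v_i)+2\delta$. ∎

### Proof of Theorem 1

*Upper bound.* Assume $D=D(\gamma)<\infty$. Following (T2), fix the inputs and a finitely supported prior $\pi$ on $V$. Fix $\delta=1/m$, and for grid points $a<b$ define
$$J_{ab}=\{z:G_{ab}(z)\ge\gamma\},\qquad I_{ab}=\{i:\pi(v_i\in J_{ab})\ge\delta\}.$$
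Suppose $V$ shatters $S\subseteq I_{ab}$ at levels $(a,b)$. The inputs indexed by $S$ are then distinct. By averaging over $\pi$, some $g\in V$ has $g_i\in J_{ab}$ for at least $\delta|S|$ indices of $S$. These inputs satisfy Definition 1, so $|S|\le D/\delta$. Lemma 1 therefore gives a family $\mathcal A$ with
$$\log|\mathcal A|\le CD\delta^{-3}\log^2n.$$

Let $B_i$ be the union of those $J_{ab}$ for which $i\notin I_{ab}$. Each nonempty $J_{ab}$ is an interval containing $\frac12$, so $B_i$ is the union of at most two of them. Hence $\pi(v_i\in B_i)\le2\delta$. By part 1 of Lemma 1, every tuple satisfies
$$A_i(z)\ge\varphi(z)-\gamma-\tfrac12\mathbf 1\{z\in B_i\}\qquad\text{for all }z\in[0,1].$$
Put $\Phi(v)=\min_{A\in\mathcal A}\frac1n\sum_iA_i(v_i)$. Together with part 2 of Lemma 1, this gives, for $v\in V$,
$$\beta_n(v)-\gamma-\frac1{2n}\sum_i\mathbf 1\{v_i\in B_i\}\le\Phi(v)\le\beta_n(v)+2\delta.$$
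Thus $\mathbb E_\pi|\Phi(v)+\gamma/2-\beta_n(v)|\le\gamma/2+3\delta$.

Our estimate is $\Phi(y)+\gamma/2$, where $y$ is the label vector. The $A_i$ are affine with slopes in $[-1,1]$, so Hoeffding's lemma gives
$$\mathbb E|\Phi(y)-\Phi(v)|\le\mathbb E\max_{A\in\mathcal A}\Big|\frac1n\sum_i\big(A_i(y_i)-A_i(v_i)\big)\Big|\le\sqrt{\frac{\log(2|\mathcal A|)}{2n}}.$$
Write $u=(D+1)\log^2n/n$. By (T2), $R_n\le\gamma/2+3\delta+C\sqrt{u/\delta^3}$. If $u<1$, take $m=\lceil u^{-1/5}\rceil$. If $u\ge1$, the claim is trivial.

*Lower bound.* Take a set as in Definition 1 and identify it with $[d]$, where $d\ge1$. Necessarily $\gamma\le\frac12$. For $\omega\in\{\pm1\}^d$, choose $\eta_\omega\in\mathcal F$ that is at least $b$ where $\omega_i=1$ and at most $a$ elsewhere. The amount by which $\eta_\omega$ overshoots the levels may depend on $\omega$ in an arbitrary way. We cancel this dependence by reweighting the inputs.

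Let $r=\gamma/2$. Since $G_{ab}$ is $2$-Lipschitz, $a+r\le g(i)\le b-r$. Define
$$w_\omega(i)=\frac r{|\eta_\omega(i)-g(i)|}\in[r,1],\qquad Z_\omega=\frac1d\sum_iw_\omega(i),\qquad\mu_\omega(i)=\frac{w_\omega(i)}{dZ_\omega}.$$
Then
$$w_\omega(i)\big(\eta_\omega(i)-g(i)\big)=r\omega_i.\tag{1}$$
Let $U$ be uniform on $\{\pm1\}^d$, and draw $\omega$ from the prior $\pi(\omega)\propto Z_\omega^n$. Let $Q_0$ and $Q_1$ be the resulting sample laws under $(\mu_\omega,g)$ and $(\mu_\omega,\eta_\omega)$. Put
$$\Delta=n\sqrt{\frac{\log(4/\gamma)}{\gamma d}}\le\frac{2n}{\gamma\sqrt d}.$$

*The Bayes errors are separated.* We have $\varphi(g(i))\ge L_{ab}(g(i))+\gamma$ and $\varphi(\eta_\omega(i))\le L_{ab}(\eta_\omega(i))$. By (1) and $Z_\omega\ge r$,
$$\beta(\mu_\omega,g)-\beta(\mu_\omega,\eta_\omega)\ge\gamma-|\bar\omega|,\qquad\bar\omega=\frac1d\sum_i\omega_i.$$
Also $\mathrm{KL}(\pi\|U)\le n\log(1/r)$ and $\mathbb E_Ue^{\lambda|\bar\omega|}\le2e^{\lambda^2/(2d)}$. The variational formula for relative entropy gives $\mathbb E_\pi|\bar\omega|\le\sqrt{2n\log(2/r)/d}\le\Delta$. Hence
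$$\mathbb E_0\beta-\mathbb E_1\beta\ge\gamma-\Delta.\tag{2}$$

*The sample laws are close.* Fix $t\le n$, and let $W$ consist of all examples except the $t$-th. Set
$$\Lambda_\omega(W)=\prod_{s\ne t}w_\omega(x_s)\,\mathbb P_{\eta_\omega}(y_s\mid x_s)\le1,\qquad\bar\Lambda=\mathbb E_U\Lambda_\omega,\qquad\nu(\omega)=\frac{2^{-d}\Lambda_\omega}{\bar\Lambda}.$$
The prior cancels the normalizations of the $\mu_\omega$, so that
$$Q_1(\omega,W,x_t=i)=\frac{2^{-d}\Lambda_\omega(W)\,w_\omega(i)}{d^n\,\mathbb E_UZ_\omega^n}.\tag{3}$$
By (1) and (3),
$$Q_1(x_t=i\mid W)=\frac{\mathbb E_\nu w_\omega(i)}{d\,\mathbb E_\nu Z_\omega},\qquad e_i:=Q_1(y_t=1\mid W,x_t=i)-g(i)=\frac{r\,\mathbb E_\nu\omega_i}{\mathbb E_\nu w_\omega(i)}.$$
Since $w_\omega(i)\ge r$ and $Z_\omega\ge r$,
$$\mathbb E[e_{x_t}^2\mid W]\le\frac1d\sum_i(\mathbb E_\nu\omega_i)^2\le\frac2d\,\mathrm{KL}(\nu\|U)\le\frac2d\log\frac1{\bar\Lambda(W)}.$$
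The middle step uses Pinsker's inequality in each coordinate and subadditivity of entropy.

Summing (3) over $\omega$ and $i$ gives $Q_1(W)\le\bar\Lambda(W)/(d^{n-1}r^n)$. There are $(2d)^{n-1}$ values of $W$, so $\mathbb E_{Q_1}[1/\bar\Lambda]\le(2/r)^n$. By Jensen's inequality, $\mathbb Ee_{x_t}^2\le2n\log(2/r)/d$.

The inputs have the same law under $Q_0$ and $Q_1$, and under $Q_0$ the labels are independent $\mathrm{Ber}(g(x_t))$ given the inputs. Apply the chain rule. By convexity, each term can only increase when we condition on all other labels. Bounding each Bernoulli divergence by $\chi^2$ and using $g(1-g)\ge r/2$, we get
$$\mathrm{KL}(Q_1\|Q_0)\le\sum_t\mathbb E\frac{e_{x_t}^2}{g(x_t)(1-g(x_t))}\le\frac{4n^2\log(2/r)}{rd}=8\Delta^2.$$
Therefore
$$\mathrm{TV}(Q_0,Q_1)\le2\Delta.\tag{4}$$
Now (T1) with $w=\frac12$ gives $R_n\ge\gamma/2-\Delta$. Take $d=D(\gamma)$, or let $d\to\infty$ if the dimension is infinite. ∎

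### Proof of Corollary 1

The function $D$ is nonincreasing. For $\gamma$ above the supremum, Theorem 1 gives $\limsup R_n\le\gamma/2$. For positive $\gamma$ below it, Theorem 1 gives $R_n\ge\gamma/2$ for every $n$. ∎

### Proof of Theorem 2

*Lower bound.* Run the preceding construction with $g\equiv\frac12$ and $n+1$ examples. Inequalities (2) and (4) did not use $g\in\mathcal F$. Train the learner on the first $n$ examples and test it on the last. Its error probability is $\frac12$ under $Q_0$, and hence at least $\frac12-2\Delta$ under $Q_1$. By (2), $\mathbb E_1\beta\le\frac12-\gamma+\Delta$. Thus $\mathcal E_n\ge\gamma-3\Delta$.

*A selection rule.* Put $N=n+1$, and consider $N$ examples with posterior vector $v$. For $s\in[-1,1]^N$, predicting $1$ at index $i$ with probability $(1-s_i)/2$ has average error
$$e(s)=\frac12+\frac1N\sum_is_i(v_i-\tfrac12).$$
Suppose a set of $M$ such vectors is built from the inputs alone, after putting them in random order. Draw independent fair bits $\xi_i$, and define
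$$e_{\rm tr}(s)=\frac12+\frac2N\sum_i\xi_is_i(y_i-\tfrac12),\qquad e_{\rm te}(s)=\frac12+\frac2N\sum_i(1-\xi_i)s_i(v_i-\tfrac12).$$
Given the inputs, both have mean $e(s)$, and their summands are independent and bounded by $1/N$. By Hoeffding's lemma, the minimizer $\hat s$ of $e_{\rm tr}$ satisfies
$$\mathbb E\,e_{\rm te}(\hat s)\le\mathbb E\min_se(s)+C\sqrt{\log(2M)/N}.\tag{5}$$
By exchangeability, the left side equals $\frac12+\mathbb E[\hat s_N(v_N-\frac12)\mid\xi_N=0]$. This is the error of the learner that treats its test input as $x_N$ and sets $\xi_N=0$. That learner does not use $y_N$.

*Upper bound.* Apply Lemma 1 to the $N$ inputs with $k=D^\circ(\gamma)$. Take $I_{ab}=[N]$ if $G_{ab}(\frac12)\ge\gamma$, and $I_{ab}=\emptyset$ otherwise. Every resulting $A_i$ has $A_i(\frac12)\ge\frac12-\gamma$. If $s_i$ is its slope, it follows that $\frac12+s_i(z-\frac12)\le A_i(z)+\gamma$. The slope vectors therefore satisfy $\min_se(s)\le\beta_N(v)+\gamma+2\delta$.

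With $u=(D^\circ(\gamma)+1)\log^2n/n$, inequality (5) gives $\mathcal E_n\le\gamma+2\delta+C\sqrt u/\delta$. We may assume $u<1$, and we take $1/\delta=\lceil u^{-1/4}\rceil$. ∎

### Proof of Corollary 2

On any finite set, $\sigma(\ell/T)\to\frac12$ as $T\to\infty$. Hence $D(\gamma)\le D^\circ(\gamma)\le D(\gamma')$ whenever $\gamma'<\gamma$. The two dimensions thus become infinite at the same critical scale, and Theorems 1 and 2 give the limit identity.

For the inequality, let $\delta=(n^2\log^2N/N)^{1/8}$, which we may assume is less than $1$. Put $\gamma=2R_n+\delta$. Letting $\gamma'\uparrow\gamma$ in the lower bound of Theorem 1 gives
$$\frac\delta2\le\frac{2n}{\gamma\sqrt{D^\circ(\gamma)}}.$$
So $D^\circ(\gamma)\le16n^2/\delta^4$, and Theorem 2 gives $\mathcal E_N\le\gamma+C\delta$. ∎

### Proof of Proposition 1

Small temperatures shatter $[d]$ at levels arbitrarily close to $(0,1)$, and large temperatures supply the anchor. So $D(\gamma)=d$ for $\gamma<\frac12$.

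For every $\mu$ we have $\beta=\sigma(-1/T)$, and two labels at the same input disagree with probability $q=2\beta(1-\beta)$. Split the sample into blocks of size $m=\lceil2\sqrt d\rceil+1$. The probability that a block has no repeated input is largest for uniform $\mu$, where it is at most $e^{-m(m-1)/(2d)}\le e^{-2}$.

Take one repeated pair, chosen from the inputs alone, from each block that has one. The disagreement frequency, clipped to $[0,\frac12]$, estimates $q$ with mean error at most $C(m/n)^{1/2}$. The map $q\mapsto\beta=(1-\sqrt{1-2q})/2$ is $\frac12$-Hölder, so $R_n\le C(\sqrt d/n)^{1/4}$.

For learning, take uniform $\mu$, uniformly random $\ell$, and $T\to0$. If $n\le d/2$, the test input is unseen with probability at least $\frac12$. Its label is then independent of the sample, while $\beta\to0$. ∎

### Proof of Theorem 3

*Upper bounds.* We may assume $\rho_n<\frac12$. For $\rho_n<\gamma\le\frac12$ we have $D^\circ(\gamma)\le n\rho_n^2$. Apply (T3) on $n+1$ inputs at the single pair of levels $(\frac12-\gamma,\frac12+\gamma)$, whose gap at $\frac12$ is $\gamma$. Predicting the string assigned to $v$ has error at most $\varphi(v_i)+2\gamma$ at each index. By (5),
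$$\mathcal E_n\le2\gamma+C(\rho_n\log n+n^{-1/2}).$$
Let $\gamma\downarrow\rho_n$. The bound on $R_n$ follows by holding out half the sample, since $\rho_{\lfloor n/2\rfloor}\le2\rho_n$.

*Lower bound.* Fix $\gamma$ with $D^\circ(\gamma)\ge1$. Put $d=\min\{D^\circ(\gamma),n\}$ and $h=\min\{\gamma,\sqrt{d/n}\}$. Some $d$ points are shattered at levels with $a\le\frac12-\frac\gamma2$ and $b\ge\frac12+\frac\gamma2$.

On these points the convex hull of the $2^d$ witnesses contains $[a,b]^d$. Indeed, for any linear functional, the witness matching its signs has value at least the maximum over the cube. For convex $\mathcal L$, the same argument applies in logit coordinates. In both cases $\mathcal F$ realizes $\eta(i)=(1+h\theta_i)/2$ for every $\theta\in[-1,1]^d$. Under uniform $\mu$,
$$\beta=\frac12-\frac h{2d}\sum_i|\theta_i|.$$

For every even $k\ge2$ there are two distributions on $[-1,1]$ whose first $k$ moments agree and whose values of $\mathbb E|\theta|$ differ by at least $c_0/k$, where $c_0>0$ is absolute [7, 8]. Define two priors by drawing the $\theta_i$ independently from one or the other.

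Condition on the inputs, let $N_i$ count the occurrences of $i$, and code labels as $\pm1$. The labels at different points are independent. Those at point $i$ have density $\mathbb E\prod_t(1+h\theta y_t)$ with respect to the uniform law. By Parseval's identity, their two laws have total variation at most $\big(\sum_{j>k}\binom{N_i}jh^{2j}\big)^{1/2}$. Since
$$\mathbb E\binom{N_i}jh^{2j}\le\frac{(nh^2/d)^j}{j!}\le\frac1{j!},$$
the two sample laws have total variation at most $d/\sqrt{k!}$. This is at most $c_0/(2k)$ for a suitable even $k\le C\log n$. Then (T1) with $w=h/2$ gives $R_n\ge c_0h/(8k)$. Take the supremum over $\gamma$. ∎

### Proof of Theorem 4

*Lower bound.* Fix $\alpha,\alpha'$ as in Definition 2, and take inputs $x_1,\dots,x_k$ for tolerance $\delta$. Let $X=x_J$ with $J$ uniform on $[k]$. Define two priors by drawing a pattern from $\alpha^k$ or $\alpha'^k$ and choosing a member of $\mathcal F$ that matches it.

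If the patterns were matched exactly and no index were repeated, the two sample laws would coincide, because $\mathbb E_\alpha\psi=\mathbb E_{\alpha'}\psi$. So for fixed $n$, their total variation tends to $0$ as $k\to\infty$ and $\delta\to0$. The prior means of the target tend to $\mathbb E_\alpha\varphi$ and $\mathbb E_{\alpha'}\varphi$. Now apply (T1).

*Upper bound.* Fix $0<\varepsilon<1$. We show that two independent draws from the Bayesian posterior on $V$ have target values that rarely differ by much more than $\Gamma$.

*Step 1: compactness.* There are $k$ and $\delta\in(0,1]$ with the following property.

> (∗) Let $\alpha,\alpha'$ have finite supports $A,B$, with $\|\mathbb E_\alpha\psi-\mathbb E_{\alpha'}\psi\|_1\le\delta$. If $\mathcal F$ matches all of $A^k\cup B^k$ to within $\delta$ on some $k$ inputs, then $\mathbb E_\alpha\varphi-\mathbb E_{\alpha'}\varphi\le\Gamma+\varepsilon$.

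Otherwise there is a counterexample for each $(k,\delta)=(j,1/j)$. By Carathéodory's theorem, each distribution can be reduced to at most $|\mathcal O|+1$ of its atoms without changing the means of $\psi$ and $\varphi$. Along a subsequence, all atoms and weights converge. The limiting sets of atoms are jointly realized, the limiting means of $\psi$ agree, and those of $\varphi$ differ by at least $\Gamma+\varepsilon$. This contradicts the definition of $\Gamma$.

*Step 2: constants.* Choose a rounding $z\mapsto\bar z$ into a finite set $Q\subseteq Z$ that moves $z$ by at most $\delta$, changes $\varphi$ by at most $\varepsilon$, and changes $\psi$ by at most $\varepsilon\delta$ in $\ell_1$. Put
$$\tau=\frac{\varepsilon\delta}{|Q|},\qquad\kappa=(\varepsilon\tau4^{-|Q|})^k,\qquad m_0=\lceil\varepsilon^{-2}\rceil+k\Big\lceil1+\frac{k\log|Q|}{\kappa^2}\Big\rceil.$$
Choose positive integers $L\ge m_0\log|Q|/(\varepsilon\delta)^2$ and $H\ge|\mathcal O|/(\varepsilon\delta)^2$. None of these constants depends on $n$.

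Following (T2), fix $n$ inputs and a finitely supported prior for $v\in V\subseteq Z^n$. Let $W_t=(J_s,O_s)_{s\le t}$, where the $J_s$ are independent uniform indices and the $O_s\sim\psi(v_{J_s})$ are conditionally independent. Our estimator uses $W_t$ for some $t\le HL$. The actual sample reproduces $W_t$ unless an index repeats, which has probability at most $(HL)^2/n$.

*Step 3: a stable time.* Let $I$ be another independent uniform index, and put $M_s=\mathbb E[\psi(v_I)\mid W_s,I]$. This is a martingale with $\|M_s\|_2\le1$. So some $t\in\{0,L,\dots,(H-1)L\}$ has $\mathbb E\|M_{t+L}-M_t\|_2^2\le1/H$. It follows that
$$\mathbb E\|M_s-M_t\|_1\le\varepsilon\delta\qquad(t\le s\le t+L).\tag{6}$$
Write $W=W_t$.

*Step 4: pinning.* For the analysis only, let $P_m$ record $m$ further independent uniform indices and the values of $\bar v$ there. Let $h_m$ be the conditional entropy of $\bar v_I$ given $(I,W,P_m)$. This sequence is nonincreasing and lies in $[0,\log|Q|]$. Hence some $m\in[\varepsilon^{-2},m_0]$ has $k(h_m-h_{m+k})\le\kappa^2$. Write $P=P_m$.

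Take independent uniform indices $I_1,\dots,I_k$. Given these indices and $(W,P)$, compare the joint law of $(\bar v_{I_1},\dots,\bar v_{I_k})$ with the product of its marginals. By the chain rule, the expected relative entropy is $kh_m-\sum_{j=0}^{k-1}h_{m+j}\le\kappa^2$. Their total variation $\mathsf T$ therefore satisfies
$$\mathbb E\mathsf T\le\kappa.\tag{7}$$

Pinning also nearly preserves the mean of $\psi$. The mutual information between $P$ and $W_{t+L}$ given $W$ is at most $m_0\log|Q|$. By the chain rule and Pinsker's inequality, some $s\in[t,t+L)$ has
$$\mathbb E\big\|\mathbb E[\psi(v_I)\mid W_s,P,I]-M_s\big\|_1\le\sqrt{2m_0\log|Q|/L}\le2\varepsilon\delta.$$
Combining this with (6) and conditioning on $(W,P,I)$ gives
$$\mathbb E\big\|\mathbb E[\psi(v_I)\mid W,P,I]-M_t\big\|_1\le3\varepsilon\delta.\tag{8}$$

*Step 5: two draws.* Let $\alpha_i$ be the law of $\bar v_i$ given $(W,P)$, with atoms of mass less than $\tau$ deleted and the rest renormalized. The deleted mass is at most $\varepsilon\delta$. Let $(v',P')$ be a conditionally independent copy of $(v,P)$ given $W$, and define $\alpha_i'$ and $\mathsf T'$ accordingly.

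By (8), rounding and deletion, $\mathbb E\|\mathbb E_{\alpha_I}\psi-M_t\|_1\le6\varepsilon\delta$. The same holds for $\alpha'_I$. Hence
$$\mathbb P\big(\|\mathbb E_{\alpha_I}\psi-\mathbb E_{\alpha'_I}\psi\|_1>\delta\big)\le12\varepsilon.\tag{9}$$

Call $i$ *bad* if $\|\mathbb E_{\alpha_i}\psi-\mathbb E_{\alpha'_i}\psi\|_1\le\delta$ but $\mathbb E_{\alpha_i}\varphi-\mathbb E_{\alpha'_i}\varphi>\Gamma+\varepsilon$. For $A,B\subseteq Q$, let $p_{AB}$ be the fraction of indices that are bad and have supports $(A,B)$.

Suppose $I_1,\dots,I_k$ are all of this kind. By (∗), some pattern in $A^k$ has conditional probability zero for $\bar v$, or some pattern in $B^k$ has conditional probability zero for $\bar v'$. That pattern has probability at least $\tau^k$ under the corresponding product of marginals. So $\mathsf T+\mathsf T'\ge\tau^k$.

By (7), $\mathbb Ep_{AB}^k\le2\kappa/\tau^k$, and hence $\mathbb Ep_{AB}\le2\varepsilon4^{-|Q|}$. Summing over $(A,B)$, the expected fraction of bad indices is at most $2\varepsilon$.

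Put $\theta=\frac1n\sum_i\mathbb E_{\alpha_i}\varphi$, and define $\theta'$ likewise. Together with (9), we have shown
$$\mathbb E(\theta-\theta'-\Gamma)_+\le15\varepsilon.$$
The average of $\varphi$ over the pinned values has mean distance at most $\varepsilon+m^{-1/2}\le2\varepsilon$ from $\beta_n(v)$. So $\mathbb E[\beta_n(v)\mid W,P]$ has mean distance at most $4\varepsilon$ from $\beta_n(v)$. It also lies within $2\varepsilon$ of $\theta$. Therefore
$$\mathbb E\big(\beta_n(v)-\beta_n(v')-\Gamma\big)_+\le27\varepsilon.\tag{10}$$

*Step 6: the estimator.* Choose a conditional quantile $q=q(W)$ with
$$\mathbb P(\beta_n(v)<q\mid W)\le\sqrt\varepsilon\le\mathbb P(\beta_n(v)\le q\mid W).$$
Restricting (10) to the event $\beta_n(v')\le q$ and using conditional independence gives $\mathbb E(\beta_n(v)-q-\Gamma)_+\le27\sqrt\varepsilon$. Also $\mathbb E(q-\beta_n(v))_+\le\sqrt\varepsilon$. The estimate $q+\Gamma/2$ thus has average error at most $\Gamma/2+28\sqrt\varepsilon$. By (T2),
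$$R_n\le\frac\Gamma2+28\sqrt\varepsilon+\frac{(HL)^2}n+\frac1{\sqrt n}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎
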